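\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\eps}{\varepsilon}

\title{Relaxed monotone couplings and Poisson approximation:\\ a square-root threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract} Daly and Johnson proved Poisson approximation bounds for a random variable of mean $\mu$ whose size-bias coupling is monotone with conditional probability at least $p$. Their bounds contain a term of order $(1-p)\mu$. We replace it by one of order $\eps\sqrt{\log(1/\eps)}$ for small $\eps=(1-p)\sqrt\mu$. Under positive dependence we use the same assumption and the same two moments as they do. Under negative dependence we use the same assumption, but the bound also has a third-moment term, and we prove that two moments alone cannot give such an improvement. For $\eps\to0$ with $\log(1/\eps)=o(\mu)$, and under sign restrictions on the moment terms, our bounds are asymptotically exact in the worst case, constants included, whenever they tend to zero. For $\mu\ge1$ we also obtain bounds, from two or four moments, when the coupling is only assumed to be monotone with unconditional probability $p$.

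\section{Introduction}

A monotone size-bias coupling turns Poisson approximation into a calculation of moments. Throughout, $Y$ takes values in $\mathbb{Z}^+=\{0,1,\ldots\}$ and has mean $\mu>0$, finite variance $\sigma^2$ and central moments $\mu_i=\E(Y-\mu)^i$. Its size-biased version $Y^*$ has $\pr(Y^*=j)=j\pr(Y=j)/\mu$. With $\Pi$ the law $\Po(\mu)$, we write
$$
d=d_{TV}(\mathcal{L}(Y),\Po(\mu))=\sup_{A\subseteq\mathbb{Z}^+}|\pr(Y\in A)-\Pi(A)|\,,\qquad c=1-e^{-\mu}\,,\qquad\delta=1-\frac{\sigma^2}{\mu}\,.
$$
If $Y^*\le_{st}Y+1$ in the usual stochastic order, then $d\le c\delta$. This is due to Barbour, Holst and Janson \cite[Corollary 2.C.2]{bhj} for sums of negatively related indicators, and to Daly, Lef\`evre and Utev \cite{dlu} in general. Both works also treat positive dependence.

Daly and Johnson \cite{dj} considered two relaxed conditions, the first taken from the work of Cook, Goldstein and Johnson \cite{cgj} on concentration. Let $p\in(0,1]$ and $q=1-p$. The negative dependence condition asks for a coupling with
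\begin{equation}\label{ND}\tag{ND}
\pr(Y^*\le Y+1\mid Y^*\ge x)\ge p\quad\text{for all }x\,.
\end{equation}
The positive dependence condition asks for a coupling, and a $\mathbb{Z}^+$-valued $Z$, with
\begin{equation}\label{PD}\tag{PD}
\pr(Y^*\ge Y+1-Z\mid Y+1-Z\ge x)\ge p\quad\text{for all }x\,.
\end{equation}
Note that $\E Y^*=\mu+1-\delta$. For approximation by $\Po(\mu)$, their main result \cite[Theorem 2.2]{dj} gives
\begin{equation}\label{eq:dj}
d\le c\{\delta+2q\E Y^*\}\ \text{ under \eqref{ND}}\,,\qquad
d\le c\{2p\E Z-\delta+2q(\mu+1)\}\ \text{ under \eqref{PD}}\,.
\end{equation}
Even when $\sigma^2=\mu$ and $Z=0$, these bounds tend to zero as $\mu\to\infty$ only if $q=o(1/\mu)$. The freedom in \cite{dj} to choose another Poisson parameter does not alter this.

We show that the relevant quantity is $\eps=q\sqrt\mu$ rather than $q\mu$. Suppose, for example, that $\sigma^2=\mu$, $\eps\to0$ and $\log(1/\eps)=o(\mu)$. Our results imply that the worst possible value of $d$ is asymptotic to
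\begin{itemize}
\item $\eps\sqrt{2\log(1/\eps)}$ under \eqref{PD} with $Z=0$;
\item $2\eps\sqrt{2\log(1/\eps)}$ under \eqref{ND}, if $\mu_3$ is at least its Poisson value $\mu$;
\item $q\mu$ under \eqref{ND} with no information on $\mu_3$, provided that $q\mu\to0$.
\end{itemize}

The closest later result known to us is Theorem 1.3 of Pianoforte and Schulte \cite{ps}. They allow a coupling whose marginal is only approximately size-biased, and the total variation error in that marginal is also multiplied by a factor of order $\sqrt\mu$. Their bound, however, requires the mean absolute increment of the coupling, which is the quantity that monotonicity assumptions are meant to avoid. Higher moments appear in \cite{dlu} and \cite{d16}, where they arise from $s$-convex orderings. Here they serve to control the tails of $Y$.

Section \ref{sec:pois} contains our main bounds (Theorem \ref{thm:main}), which are explicit and hold for all $\mu$ and $p$. Section \ref{sec:sharp} establishes their sharpness. In Section \ref{sec:uncond} we remove the conditioning from \eqref{ND} and \eqref{PD}, and Section \ref{sec:app} treats contaminated models. Three lemmas are proved in the appendix.

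\section{Poisson approximation results}\label{sec:pois}

The factor $\mu$ in \eqref{eq:dj} arises because an error $q$ is paid at every integer between $0$ and $\mu$. Our proofs arrange to pay it only in a window around $\mu$.

\subsection{The Stein--Chen equation and three lemmas}

For $A\subseteq\mathbb{Z}^+$, let $g_A$ solve
\begin{equation}\label{eq:stein}
\mu g_A(j+1)-jg_A(j)=\II(j\in A)-\Pi(A)\,,\qquad g_A(0)=0\,,
\end{equation}
and put $h_A=\mu\Delta g_A$, where $\Delta f(j)=f(j+1)-f(j)$. The standard bounds $|\Delta g_A|\le c/\mu$ and $|g_A|\le\mu^{-1/2}$ \cite[Lemma 1.1.1]{bhj} say that
\begin{equation}\label{eq:magic}
|h_A(j)|\le c\,,\qquad\Big|\sum_{k=0}^jh_A(k)\Big|\le\sqrt\mu\qquad(j\ge0)\,.
\end{equation}
Define $v_k=\pr(Y\ge k)-\pr(Y^*>k)$; sums over $k$ run over $\mathbb{Z}^+$. If $\Delta\phi(k)=w_k$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_kv_kw_k=\E\phi(Y+1)-\E\phi(Y^*)=\E\big[w_Y+(1-Y/\mu)\phi(Y)\big]\,,
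\end{equation}
provided that $w_k=O(k^i)$ and $\E Y^{i+2}<\infty$ for some $i\ge0$. Take $\phi(j)$ to be $\mu g_A(j)$, then $j-\mu$, and then (if $\mu_3$ is finite) $\psi(j)=\frac12(j-\mu)(j-\mu-1)$. This yields
\begin{equation}\label{eq:id}
\sum_kv_kh_A(k)=\pr(Y\in A)-\Pi(A)\,,\qquad\sum_kv_k=\delta\,,\qquad\sum_kv_k(k-\mu)=\frac{\gamma\sqrt\mu}{2}\,,
\end{equation}
where
$$
\gamma=\frac{\sigma^2-\mu_3}{\mu^{3/2}}\,.
$$
The first identity is Lemma 2.1 of \cite{dj}; see also \cite{dlu}. The quantity $\gamma$ measures skewness to the left, and vanishes for a Poisson variable. With $x_+=\max(x,0)$, we set
$$
\eps=q\sqrt\mu\,,\qquad L=\sqrt{2(\log(1/\eps))_+}\,,\qquad\Lambda=\eps(L+6)\,.
$$
When $p=1$, any term with a factor $\eps$ or $q$ is read as zero.

As shown in \cite{dj}, conditions \eqref{ND} and \eqref{PD} imply, respectively,
\begin{align}
p\pr(Y^*>k)&\le\pr(Y\ge k)\qquad(k\ge0)\,,\label{eq:ndt}\\
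p\pr(Y-Z\ge k)&\le\pr(Y^*>k)\qquad(k\ge0)\,.\label{eq:pdt}
\end{align}
The converses also hold. With $I_p$ an independent Bernoulli variable of mean $p$, these inequalities say that $I_pY^*\le_{st}Y+1$ and $I_p(Y+1-Z)_+\le_{st}Y^*$. A coupling which realises the ordering almost surely then satisfies the corresponding condition. Further, \eqref{eq:ndt} gives $(k+1)\pr(Y\ge k+1)\le(\mu/p)\pr(Y\ge k)$, so that
\begin{equation}\label{eq:light}
\pr(Y\ge k)\le(\mu/p)^k/k!\quad\text{under \eqref{ND}}\,,
\end{equation}
and all moments of $Y$ are then finite. We will use the standard Chernoff bounds, for $N\sim\Po(\mu)$ and $x\ge0$,
\begin{equation}\label{eq:chernoff}
\pr(N\le\mu-x\sqrt\mu)\le e^{-x^2/2}\,,\qquad\pr(N\ge\mu+x\sqrt\mu+x^2)\le e^{-x^2/2}\,.
\end{equation}

The following lemmas are proved in Appendix \ref{sec:lem}. The first two make no dependence assumption.

\begin{lemma}\label{lem:sign}
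If $A$ contains $\{0,\ldots,k\}$ or $\{k,k+1,\ldots\}$, then $h_A(k)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:cut}
Let $\ell>0$ and $\eta\in(0,1]$. There are $[0,1]$-valued sequences $w^-$, vanishing for $k>\mu-\ell$, and $w^+$, vanishing for $k<\mu+\ell$, such that
\begin{align*}
\sum_kv_kw^-_k&\le\eta\pr(Y\le\mu-\ell)\,,&\sum_{k\le\mu-\ell}(1-w_k^-)&\le\frac\mu\ell\log\frac1\eta\,,\\
\sum_kv_kw^+_k&\le\eta\pr(Y\ge\mu+\ell)\,,&\sum_{k\ge\mu+\ell}(1-w_k^+)&\le1+\Big(1+\frac\mu\ell\Big)\log\frac1\eta\,.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:tail}
Suppose that $v_k\ge-q$ for all $k$ and that $0<\eps<1/3$. Then $\pr(Y\le\mu-(L+1)\sqrt\mu)\le2\eps$. If also $\mu\ge1$, then $\pr(Y\ge\mu+(L+1)\sqrt\mu+L^2)\le4\eps$.
\end{lemma}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $Y$ be $\mathbb{Z}^+$-valued, with mean $\mu>0$ and finite variance, and let $p\in(0,1]$.
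\begin{enumerate}
\item[(i)] If \eqref{ND} holds, then
\begin{align}
d&\le c\delta_++\Lambda+\sqrt{\Lambda^2+2\Lambda\delta_++\eps\gamma_+}\,,\label{eq:n1}\\
d&\le c\{\delta+q\E Y^*\}+\eps\,.\label{eq:n2}
\end{align}
\item[(ii)] If \eqref{PD} holds with $\E Z<\infty$, and $\beta=c(2p\E Z-\delta)$, then
\begin{align}
d&\le\beta+\Lambda+\eps\log(1+\beta_+/\eps)\,,\label{eq:p1}\\
d&\le\beta+cq(\mu+1)+\eps\,.\label{eq:p2}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
For any $T\subseteq\mathbb{Z}^+$, replacing a set by its union with $T$ shows that
\begin{equation}\label{eq:enlarge}
d\le\pr(Y\in T)+\sup_{A\supseteq T}\{\Pi(A)-\pr(Y\in A)\}\,,\qquad
d\le\Pi(T)+\sup_{A\supseteq T}\{\pr(Y\in A)-\Pi(A)\}\,.
\end{equation}
In each part we add to $g_A$ a function that makes it increasing. A linear function is used in this way in the proof of Theorem 3 of \cite{dlu}. Our gain comes from Lemma \ref{lem:sign}, by which nothing needs to be added on a tail contained in $A$. We note that $c\le\min(1,\mu)\le\sqrt\mu$.

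\medskip
(i) By \eqref{eq:ndt}, $-v_k\le q\pr(Y^*>k)$. Let $b_k$ be a sequence of at most linear growth with $h_A(k)+cb_k\ge0$ for all $k$. By \eqref{eq:id} and \eqref{eq:magic},
\begin{align}
\Pi(A)-\pr(Y\in A)&=\sum_k(-v_k)(h_A(k)+cb_k)+c\sum_kv_kb_k\notag\\
&\le\eps+c\sum_k\{q\pr(Y^*>k)+v_k\}b_k\,.\label{eq:nmaster}
\end{align}
The choice $b_k=1$ is allowed for every $A$, and proves \eqref{eq:n2}.

The right-hand side of \eqref{eq:n2} equals $c\{p\delta+q(\mu+1)\}+\eps$, which is at most $c\delta_++3\eps$ if $p=1$ or $\mu<1$. Also, \eqref{eq:n1} is trivial if $\eps\ge1/3$. So assume that $\mu\ge1$ and $0<\eps<1/3$. Let $M$ be the square root in \eqref{eq:n1}, and put
$$
\ell=(L+1)\sqrt\mu\,,\qquad s=M/q\,,\qquad R=\ell+s\,,\qquad r=\mu-R\,,\qquad b_k=(k-r)_+/s\,.
$$
Let $T=\{k\in\mathbb{Z}^+:k\le\mu-\ell\}$, so that $\pr(Y\in T)\le2\eps$ by Lemma \ref{lem:tail}. Since $b_k\ge1$ off $T$, Lemma \ref{lem:sign} shows that \eqref{eq:nmaster} applies to every $A\supseteq T$.

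The function $\phi(j)=\frac12(j-r-\frac12)^2$ has $\Delta\phi(k)=k-r$, and by convexity
$$
\sum_{k<j}(k-r)_+\le\int_{-\infty}^{j-1/2}(t-r)_+\,dt\le\phi(j)\,.
$$
Write $(k-r)_+=(k-r)+(r-k)_+$ and $J=\sum_kv_k(r-k)_+$. Then \eqref{eq:parts} and \eqref{eq:id} give
\begin{align}
s\sum_k\{q\pr(Y^*>k)+v_k\}b_k&\le q\E\phi(Y^*)+\sum_kv_k(k-r)+J\notag\\
&=q\E\phi(Y+1)+p\sum_kv_k(k-r)+J\notag\\
&=\frac q2\Big\{\sigma^2+\Big(R+\frac12\Big)^2\Big\}+p\Big(R\delta+\frac{\gamma\sqrt\mu}2\Big)+J\,.\label{eq:nsum}
\end{align}
To bound $J$, apply \eqref{eq:parts} to the function $j\mapsto-\sum_{k\ge j}(r-k)_+$. The integrand vanishes if $Y\ge r$. If $t=r-Y>0$, then $1-Y/\mu\ge R/\mu$ and $\sum_{k\ge Y}(r-k)_+\ge t^2/2$, so the integrand is at most $t-Rt^2/(2\mu)\le\mu/(2R)$. Since $R\ge s\ge6\sqrt\mu$, we get
$$
\frac Js\le\frac{\mu}{2Rs}\pr(Y\in T)\le\frac{\eps}{36}\,.
$$
On substituting $R=\ell+s$ and $\sigma^2=\mu(1-\delta)$, the other terms of \eqref{eq:nsum}, divided by $s$, become
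$$
p\delta+q\Big(\ell+\frac12\Big)+\frac{qs}2+\frac K{2s}\,,\qquad
K=q\Big\{\mu+\Big(\ell+\frac12\Big)^2\Big\}+(2p\ell-q\mu)\delta+p\gamma\sqrt\mu\,.
$$
Here $0\le2p\ell-q\mu\le2\ell$, because $q\le\eps<1/3$. Hence
$$
qK\le\eps^2\{1+(L+\tfrac32)^2\}+2\eps(L+1)\delta_++\eps\gamma_+\le M^2\,,
$$
and so $qs/2+K/(2s)\le M$. Now \eqref{eq:enlarge} and \eqref{eq:nmaster} give
$$
d\le2\eps+\eps+c\delta_++\eps(L+\tfrac32)+M+\frac\eps{36}\le c\delta_++\Lambda+M\,.
$$

(ii) By \eqref{eq:pdt},
$$
v_k\le q\pr(Y\ge k)+p\pr(Y-Z<k\le Y)\,,
$$
and $\sum_k\pr(Y-Z<k\le Y)\le\E Z$. Suppose that $w_k\in[0,1]$ are such that $H_k=h_A(k)+c(1-w_k)\ge0$ for all $k$. Since $H_k\le2c$, \eqref{eq:id} and \eqref{eq:magic} give
\begin{align}
\pr(Y\in A)-\Pi(A)&=\sum_kv_kH_k-c\delta+c\sum_kv_kw_k\label{eq:pid}\\
&\le\beta+\eps+cq\sum_k\pr(Y\ge k)(1-w_k)+c\sum_kv_kw_k\,.\label{eq:pmaster}
\end{align}
The choice $w_k=0$ proves \eqref{eq:p2}.

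Since $\beta\ge-1$, the bound \eqref{eq:p1} is trivial if $\eps\ge1/3$, as it is if $\beta\ge1$. It follows from \eqref{eq:p2} if $p=1$, and also if $\sqrt\mu<L$, because then $cq(\mu+1)\le\eps(L+1)$. In the remaining case $\mu\ge L^2>2\log3$, so $L>1.48$ and $c>8/9$, and $\beta<1$ forces $\sigma^2/\mu<17/8$.

Take $\ell=L\sqrt\mu$ and $T=\{k\in\mathbb{Z}^+:k\le\mu-\ell\}$. By \eqref{eq:chernoff}, $\Pi(T)\le\eps$, and hence $\pr(Y\in T)\le d+\eps$. Let $w$ be the sequence $w^-$ of Lemma \ref{lem:cut} with $\eta=\eps/(d+\eps)$, so that $\sum_kv_kw_k\le\eps$. By Lemma \ref{lem:sign}, \eqref{eq:pmaster} applies to every $A\supseteq T$. Using $(t-\ell)_+\le t^2/(4\ell)$,
$$
\sum_{k\notin T}\pr(Y\ge k)\le1+\E(Y-\mu+\ell)_+=1+\ell+\E(\mu-Y-\ell)_+\le1+\ell+\frac{\sigma^2}{4\ell}\,.
$$
Therefore, by \eqref{eq:enlarge} and Lemma \ref{lem:cut},
$$
d\le\beta+3\eps+q\Big\{1+\ell+\frac{\sigma^2}{4\ell}+\frac\mu\ell\log\Big(1+\frac d\eps\Big)\Big\}\,.
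$$
Put $x=d/\eps$ and $y=\beta/\eps$. As $\mu^{-1/2}+\sigma^2/(4\mu L)\le(1+17/32)/L<1.1$, we have
\begin{equation}\label{eq:self}
x\le y+L+4.1+L^{-1}\log(1+x)\,.
\end{equation}
The inequality $\log(1+x)\le x/2+0.2$ now gives $x\le2(y+L+4.3)$, so that $1+x\le(1+y_+)(2L+10)$. Insert this into \eqref{eq:self}, and note that $L^{-1}\log(2L+10)<1.8$ for $L>1.48$. The result is $x\le y+L+6+\log(1+y_+)$, which is \eqref{eq:p1}.
\end{proof}

\begin{remark}
For $p=1$ the theorem returns the classical bounds. The main estimates are \eqref{eq:n1} and \eqref{eq:p1}. We include the elementary bounds \eqref{eq:n2} and \eqref{eq:p2} because, for all $\mu\ge2$ and $p<1$, they are already strictly smaller than \eqref{eq:dj}: in that range $\eps<cq\mu$. Other Poisson parameters $\lambda$ are covered by the triangle inequality and the standard consequence of \eqref{eq:stein}
\begin{equation}\label{eq:popo}
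d_{TV}(\Po(\lambda),\Po(\mu))\le|\lambda-\mu|/\sqrt\mu\,.
\end{equation}
\end{remark}

\begin{example}
Let $\sigma^2=\mu\to\infty$ and $p=1-1/\mu$, and suppose that \eqref{PD} holds with $Z=0$. The bound in \eqref{eq:dj} tends to $2$, whereas \eqref{eq:p1} gives $d\le(\sqrt{\log\mu}+6)/\sqrt\mu$. Under \eqref{ND} with $\mu_3\ge\mu$, the bound in \eqref{eq:dj} again tends to $2$, and \eqref{eq:n1} gives $d\le2(\sqrt{\log\mu}+6)/\sqrt\mu$. The next section shows that both leading terms are attained.
\end{example}

\section{Sharpness of the bounds}\label{sec:sharp}

In this section all parameters vary along a sequence, and $a\sim b$ means $a/b\to1$. Our examples are perturbations of a Poisson law. R\"ollin \cite{r} uses perturbations in a similar spirit to test the optimality of Stein factors.

\begin{theorem}\label{thm:sharp}
Suppose that $p<1$, $\mu\to\infty$, $\eps\to0$ and $\log(1/\eps)=o(\mu)$.
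\begin{enumerate}
\item[(i)] Let $\delta_0\ge0$ and $\gamma_0\in[0,\infty]$, and suppose that
$$
B=\delta_0+\min\Big\{q\mu,\ \eps L+\sqrt{\eps^2L^2+2\eps L\delta_0+\eps\gamma_0}\Big\}\to0\,.
$$
The supremum of $d$ over all $Y$ of mean $\mu$ satisfying \eqref{ND}, with $\delta=\delta_0$ and $\gamma\le\gamma_0$, is $(1+o(1))B$.
\item[(ii)] Let $z\ge0$ and $\delta_0\le pz$, and suppose that
$$
B=2z-\delta_0+\eps L\to0\,.
$$
The supremum of $d$ over all $Y$ of mean $\mu$ satisfying \eqref{PD}, with $\delta=\delta_0$ and $\E Z=z$, is $(1+o(1))B$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work far enough along the sequence. Since $L\to\infty$ and $L=o(\sqrt\mu)$, in both parts $B\ge\eps L$, $\eps=o(B)$ and $|\delta_0|\le B$; in (ii) also $z\le B$. The upper bounds follow from Theorem \ref{thm:main}, because $\Lambda\sim\eps L$ and $\eps\log(1+B/\eps)=o(B)$.

For the lower bounds, let $\nu=\mu/p$ in (i) and $\nu=p\mu$ in (ii), and let $\pi$ be the law $\Po(\nu)$. Then $|\nu-\mu|=O(\eps\sqrt\mu)$, so $d_{TV}(\pi,\Pi)=o(B)$ by \eqref{eq:popo}. It is therefore enough to construct admissible laws at distance at least $(1-o(1))B$ from $\pi$.

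For a signed measure $\rho$ on $\mathbb{Z}^+$, write $\bar\rho=\rho(\mathbb{Z}^+)$ and
$$
U\rho(k)=\sum_{j\ge k}\rho(j)-\frac1\nu\sum_{j>k}j\rho(j)\,.
$$
Let $e_n$ be the unit mass at $n$. For $n\ge1$, let $\tau_n(j)=\II(j<n)\pi(j)/\pi(n-1)$ and $\rho_n=e_n-(1-n/\nu)\tau_n$. From $j\pi(j)=\nu\pi(j-1)$ we obtain $U\pi=0$ and
$$
Ue_n(k)=\II(k=n)+\Big(1-\frac n\nu\Big)\II(k<n)\,,\qquad U\tau_n(k)=\II(k<n)\,,\qquad U\rho_n(k)=\II(k=n)\,.
$$
We will choose a finitely supported $\rho$ for which $Q=(1-\bar\rho)\pi+\rho$ is non-negative, and let $Y$ have law $Q$. Put $u=UQ=U\rho$. Then $u(0)=1-\E Y/\nu$. Once we know that $\E Y=\mu$, we also have
\begin{equation}\label{eq:u}
u(k)=\pr(Y\ge k)-\frac\mu\nu\pr(Y^*>k)\,,\qquad\sum_ku(k)=\mu+1-\frac\mu\nu(\mu+1-\delta)\,.
\end{equation}

Let $m$ be the least integer with $\pi([0,m-1])\ge2B$, and put $\ell=\mu-m$. Note that $\pi([0,m-1])\to0$. Stirling's formula gives the usual moderate deviation estimate $\log\pi([0,\nu-x\sqrt\nu])\sim-x^2/2$ for $x\to\infty$ with $x=o(\sqrt\nu)$. Since $B\to0$ and $\log(1/B)=o(\nu)$, it follows that $\ell\sim\nu-m\sim\sqrt{2\mu\log(1/B)}$. Moreover,
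$$
0\le\eps L-\eps\sqrt{2\log(1/B)}\le\eps\sqrt{2\log(B/\eps)}=o(B)\,,
$$
and hence
\begin{equation}\label{eq:ql}
q\ell=\eps L+o(B)\,,\qquad\frac{q\nu}{\nu-m}=o(\eps)\,.
\end{equation}
Put $t=(1-m/\nu)\bar\tau_m$. Since $U\tau_m(0)=1$ and $\tau_m(m-i)\le(m/\nu)^{i-1}$ for $1\le i\le m$,
\begin{equation}\label{eq:t}
0\le1-t=\frac1\nu\sum_{j<m}(m-j)\tau_m(j)\le\frac{\nu}{(\nu-m)^2}\to0\,.
\end{equation}

(i) Let $x_0=q\ell+\sqrt{q^2\ell^2+2pq\ell\delta_0+p\eps\gamma_0}$. Let $r$ be the least non-negative integer for which $x=q(\mu+1-r)$ is at most $x_0$. Then $x=\min(x_0,q\mu)+O(q)$. Also $r<m$, since either $r=0$ or $\mu+2-r>x_0/q\ge2\ell$. Take
$$
a=\frac{q}{1-r/\nu}\,,\qquad b=p\delta_0+x-a\,,\qquad\rho=ae_r+b\rho_m\,.
$$
By \eqref{eq:ql} and \eqref{eq:t}, we have $a=o(B)$, $b\sim B$ and $\bar\rho=a+b(1-t)=o(B)$. The only negative term in $\rho$ is a multiple of $\pi$ restricted to $[0,m-1]$, of mass $bt\le(1+o(1))B$. So $Q\ge0$, by the choice of $m$. We have
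$$
u(k)=q\II(k<r)+a\II(k=r)+b\II(k=m)\ge0\,.
$$
Here $u(0)=q$, also when $r=0$, so $\E Y=\mu$. By \eqref{eq:u}, the inequality $u\ge0$ is \eqref{eq:ndt}, and $\sum_ku(k)=q(\mu+1)+p\delta_0$ gives $\delta=\delta_0$.

To check the third moment, use $pv_k=u(k)-q\pr(Y\ge k)$, \eqref{eq:id} and $\E\psi(Y+1)=\sigma^2/2$:
$$
\frac{p\gamma\sqrt\mu}2=q\psi(r)-\frac{q\sigma^2}2-a(\mu-r)-b\ell\le\frac{x^2}{2q}-(a+b)\ell\,.
$$
Thus $p\eps\gamma\le x^2-2q\ell(x+p\delta_0)\le p\eps\gamma_0$, the last step because $0\le x\le x_0$. So $Y$ is admissible, and $Q(m)-\pi(m)=b-\bar\rho\,\pi(m)\sim B$.

\medskip
(ii) Let $S$ be the shortest interval of integers with right endpoint $\lfloor\nu\rfloor$ and $\pi(S)\ge2B$. Recall that $\pi(n)$ is of exact order $\nu^{-1/2}$ for $|n-\nu|\le\sqrt\nu$. Hence $|S|=o(\sqrt\nu)$, $\pi(S)\to0$, $S$ lies to the right of $m$, and
\begin{equation}\label{eq:S}
0\le(1-n/\nu)\bar\tau_n\le\frac{1-n/\nu}{\pi(n-1)}\to0\quad\text{uniformly for }n\in S\,.
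\end{equation}
Take
$$
b=z+\frac{q(\ell+1)-\delta_0}p\,,\qquad\rho=z\rho_m-\frac qp\tau_m-b\sum_{n\in S}\frac{\pi(n)}{\pi(S)}\rho_n\,.
$$
Then $b\ge0$, $b+z\sim B$ and $\bar\rho=O(B)$. The negative terms in $\rho$ are a multiple of $\pi$ restricted to $[0,m-1]$, of mass $zt+(q/p)\bar\tau_m=z+o(B)$, and a multiple of $\pi$ restricted to $S$, of mass $b$. Both masses are at most $(1+o(1))B$, so $Q\ge0$ and $Q(m)\ge z$. This time
$$
u(k)=z\II(k=m)-\frac qp\II(k<m)-b\frac{\pi(k)}{\pi(S)}\II(k\in S)\,.
$$
So $u(0)=-q/p$, giving $\E Y=\mu$, and $\sum_ku(k)=(\delta_0-q(\mu+1))/p$, giving $\delta=\delta_0$.

Let $Z$ be the indicator of an event of probability $z$ contained in $\{Y=m\}$. Then $\pr(Y-Z\ge k)=\pr(Y\ge k)-z\II(k=m)$, so the inequality $u(k)\le z\II(k=m)$ is \eqref{eq:pdt}. Hence $Y$ is admissible. Finally, for $A=\{0,\ldots,m-1\}\cup S$, \eqref{eq:S} gives
$$
\pi(A)-Q(A)=\bar\rho\,\pi(A)-\rho(A)=z+b+o(B)\sim B\,,
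$$
as required.
\end{proof}

The three cases listed in the introduction have $\delta_0=0$, together with $z=0$, $\gamma_0=0$ and $\gamma_0=\infty$, respectively. The last shows that the third moment cannot be dropped from \eqref{eq:n1}. The first two identify a threshold.

\begin{corollary}
Consider the variables with $\sigma^2=\mu$ which satisfy \eqref{PD} with $Z=0$, or alternatively those with $\sigma^2=\mu\le\mu_3$ which satisfy \eqref{ND}. As $\mu\to\infty$, the supremum of $d$ over either class tends to zero if and only if $(1-p)\sqrt\mu\to0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. Suppose that the supremum $D$ tends to zero along a sequence on which $\eps$ is bounded away from zero, and put $\eps'=\max(D,1/\mu)$. The classes shrink as $p$ increases, so $D$ is eventually at least the supremum corresponding to $\eps'$. Theorem \ref{thm:sharp} then gives $D/\eps'\to\infty$, a contradiction.
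\end{proof}

\section{Removing the conditioning}\label{sec:uncond}

Conditions \eqref{ND} and \eqref{PD} constrain the coupling however far into the upper tail we condition. We now assume only their unconditional versions. The errors $q$ are then no longer summable, and we must cut off both tails. Put
$$
\Gamma=\Lambda+qL^2\,,\qquad\kappa=\frac{\mu_4-3\mu\sigma^2-\frac32\mu_3+\frac12\sigma^2}{\mu^2}\,.
$$
A Poisson variable has $\kappa=0$. For $\mu\ge1$ we have $\Gamma\to0$ as $\eps\to0$, and $\Gamma\le2\Lambda$ whenever $L\le\sqrt\mu$. We do not optimise the constants below.

\begin{theorem}\label{thm:uncond}
Let $\mu\ge1$.
\begin{enumerate}
\item[(i)] If $\mu_4<\infty$ and some coupling has $\pr(Y^*\le Y+1)\ge p$, then
$$
d\le\tfrac43\delta_++28\Gamma+5\eps^{2/3}\kappa_+^{1/3}\,.
$$
\item[(ii)] If some coupling and some $\mathbb{Z}^+$-valued $Z$ have $\pr(Y^*\ge Y+1-Z)\ge p$, then
$$
d\le2(2\E Z-\delta)_++8\Gamma\,.
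$$
\end{enumerate}
\end{theorem}

\begin{proof}
The case $p=1$ is covered by Theorem \ref{thm:main}, and the case $\eps\ge1/3$ is trivial. Otherwise $L>1$. Let $\ell=(L+1)\sqrt\mu+L^2$, so that $\eps+q\ell\le\Gamma$, and let $T=\{k\in\mathbb{Z}^+:|k-\mu|\ge\ell\}$. If $A\supseteq T$, then $h_A\ge0$ on $T$ by Lemma \ref{lem:sign}. By \eqref{eq:magic}, the series $\sum_kh_A(k)$ therefore converges, and its sum is at most $\sqrt\mu$.

\medskip
(i) The assumption gives $v_k\ge-q$, so $\pr(Y\in T)\le6\eps$ by Lemma \ref{lem:tail}. For $R\ge2\ell$, put
$$
w_k=((k-\mu)^2-R^2)_+\,,\qquad b_k=\frac43\Big(1-\frac{(k-\mu)^2}{R^2}\Big)_+=\frac43\Big(1-\frac{(k-\mu)^2}{R^2}+\frac{w_k}{R^2}\Big)\,.
$$
Then $b_k\ge1$ off $T$, and $\sum_kb_k\le4R$. The identity in the first line of \eqref{eq:nmaster}, with \eqref{eq:enlarge}, gives
$$
d\le7\eps+4qR+c\sum_kv_kb_k\,.
$$
Taking $\phi(j)=\frac16(j-\mu)(j-\mu-1)(2j-2\mu-1)$ in \eqref{eq:parts} shows that $\sum_kv_k(k-\mu)^2=-\mu\kappa/3$.

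Next apply \eqref{eq:parts} with $\Delta\phi=w$ and $\phi(\lfloor\mu\rfloor)=0$. Writing $x=|Y-\mu|$, the integrand is $w_Y-x|\phi(Y)|/\mu$. If $x\le4R$, this is at most $16R^2\II(Y\in T)$. If $x>4R$, the sum defining $|\phi(Y)|$ has at least $\lfloor x/2\rfloor\ge x/3$ terms of size at least $3x^2/16$. In that case $x|\phi(Y)|/\mu\ge x^4/(16\mu)\ge x^2\ge w_Y$, and the integrand is not positive. Hence $\sum_kv_kw_k\le96R^2\eps$, and
$$
d\le135\eps+4qR+\frac43\delta_++\frac{4\mu\kappa_+}{9R^2}\,.
$$
Choose $R=\max\{2\ell,\sqrt\mu(\kappa_+/\eps)^{1/3}\}$ and use $7\eps\le\Gamma$.

\medskip
(ii) Now $v_k\le q+\pr(Y-Z<k\le Y)$, and $\Pi(T)\le2\eps$ by \eqref{eq:chernoff}. Take $w=w^-+w^+$ from Lemma \ref{lem:cut}, with $\eta=1/2$. Since $\ell\ge2\sqrt\mu+1\ge3$,
$$
\sum_k(1-w_k)\le2\ell+2+\Big(1+\frac{2\mu}\ell\Big)\log2\le4\ell\,,\qquad\sum_kv_kw_k\le\frac12\pr(Y\in T)\le\frac d2+\eps\,.
$$
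For $A\supseteq T$ we have $0\le H_k\le2c$ in \eqref{eq:pid}. Thus, by \eqref{eq:enlarge},
$$
d\le2\eps+q(\sqrt\mu+4\ell)+c(2\E Z-\delta)+\frac d2+\eps\,,
$$
which rearranges to give the result.
\end{proof}

\section{Application to contaminated models}\label{sec:app}

Let $Y=X_1+\cdots+X_n$ be a sum of indicators with means $p_i>0$, and put $Y_i=Y-X_i$. Suppose that the direction of dependence between $X_i$ and $Y_i$ is known only for $i$ in a non-empty set $G$. The remaining indicators form a contamination of expected size $\varphi=\sum_{i\notin G}p_i$, which need not be independent of the rest.

\begin{corollary}
Let $p=1-\varphi/\mu$, so that $\eps=\varphi/\sqrt\mu$.
\begin{enumerate}
\item[(i)] If $\mu\ge1$ and $\mathcal{L}(Y_i\mid X_i=1)\le_{st}\mathcal{L}(Y_i)$ for all $i\in G$, then the bound of Theorem \ref{thm:uncond}(i) holds.
\item[(ii)] If $\mathcal{L}(Y_i\mid X_i=1)\ge_{st}\mathcal{L}(Y_i)$ for all $i\in G$, then \eqref{eq:p1} holds with
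$$
\beta=c\Big(\frac{\sigma^2}\mu-1+\frac2\mu\sum_{i\in G}p_i^2\Big)\,.
$$
\end{enumerate}
\end{corollary}

\begin{proof}
The law of $Y^*$ is the mixture of the laws $\mathcal{L}(Y_i+1\mid X_i=1)$ with weights $p_i/\mu$, and the indices in $G$ have total weight $p$. In (i), each of these components can be coupled to lie below $Y+1$. In (ii), let $Z=X_V$, where $V$ is independent of the $X_i$ and $\pr(V=i)=p_i/(p\mu)$ for $i\in G$. Then
$$
\pr(Y^*>k)\ge\sum_{i\in G}\frac{p_i}\mu\pr(Y_i\ge k)=p\pr(Y-Z\ge k)\,,
$$
which is \eqref{eq:pdt}.
\end{proof}

In case (ii), suppose that $\mu\to\infty$ and $\beta\to0$. The bound \eqref{eq:dj} tends to zero only if $\varphi\to0$, so that with high probability there is no contamination at all. Our bound tends to zero whenever $\varphi=o(\sqrt\mu)$.

\begin{remark}
Section 2.2 of \cite{dj} considers $Y=\xi W+X$, where $W^*\le_{st}W+1$, $\xi$ is Bernoulli, $X$ is $\mathbb{Z}^+$-valued, and the three are independent. The coupling given there has $\pr(Y^*\le Y+1)\ge p$ with $p=(\E\xi)^2\E W/\mu$. So Theorem \ref{thm:uncond}(i) applies whenever $p>0$, $\mu\ge1$ and $\E X^4<\infty$. The unconditional form is needed here. The stronger condition \eqref{ND}, asserted for this model in Theorem 2.5 of the June 2017 preprint of \cite{dj}, can fail: if $X$ is geometric, then \eqref{eq:light} is violated for every $p>0$.
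\end{remark}

\appendix
\section{Proofs of Lemmas \ref{lem:sign}--\ref{lem:tail}}\label{sec:lem}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
Write $\Pi_j=\Pi(\{j\})$. Multiplying \eqref{eq:stein} by $\Pi_j$ and summing gives
$$
\mu\Pi_jg_A(j+1)=\sum_{i\le j}\Pi_i\{\II(i\in A)-\Pi(A)\}=-\sum_{i>j}\Pi_i\{\II(i\in A)-\Pi(A)\}\,.
$$
If $k=0$, then $h_A(0)=1-\Pi(A)\ge0$. Let $k\ge1$ and $j\in\{k-1,k\}$. In the two cases of the lemma, $\mu g_A(j+1)$ equals, respectively,
$$
\Pi(A^c)\sum_{i=0}^j\frac{j(j-1)\cdots(j-i+1)}{\mu^i}\qquad\text{and}\qquad-\Pi(A^c)\sum_{i\ge1}\frac{\mu^i}{(j+1)\cdots(j+i)}\,.
$$
Both expressions are non-decreasing in $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $\theta=\ell/\mu$ and $m=\lfloor\mu-\ell\rfloor$. Put $a_k=\min\{1,\eta e^{\theta(m+1-k)}\}$ and $w^-_k=a_k\II(k\le m)$. At most $\theta^{-1}\log(1/\eta)$ indices $k\le m$ have $a_k<1$. Also $a_{k+1}\ge(1-\theta)a_k$ and $a_{m+1}=\eta$, so for $0\le j\le m$,
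$$
\Big(1-\frac j\mu\Big)\sum_{k\ge j}w_k^-\ge\theta\sum_{k=j}^ma_k\ge\sum_{k=j}^m(a_k-a_{k+1})=w_j^--\eta\,.
$$
With $\phi(j)=-\sum_{k\ge j}w^-_k$, the integrand in \eqref{eq:parts} is therefore at most $\eta\II(Y\le m)$.

For the upper tail, let $n=\lceil\mu+\ell\rceil$ and $w_k^+=\min\{1,\eta(1+\theta)^{k-n}\}\II(k\ge n)$. Since $\log(1+\theta)\ge\theta/(1+\theta)$, at most $1+(1+\theta^{-1})\log(1/\eta)$ indices $k\ge n$ have $w^+_k<1$. For $j\ge n$,
$$
\Big(\frac j\mu-1\Big)\sum_{k<j}w_k^+\ge\theta\sum_{k=n}^{j-1}w_k^+\ge\sum_{k=n}^{j-1}(w_{k+1}^+-w_k^+)=w_j^+-\eta\,.
$$
With $\phi(j)=\sum_{k<j}w_k^+$, the integrand in \eqref{eq:parts} is at most $\eta\II(Y\ge n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $N\sim\Po(\mu)$. We first show that, for all real $t$,
\begin{equation}\label{eq:sl}
D(t):=\E(t-Y)_+-\E(t-N)_+=\E(Y-t)_+-\E(N-t)_+\le q\mu\,.
\end{equation}
The case $q=0$ is the convex ordering of Daly \cite[Theorem 2.2]{d16}. With $S_k=\E(k-Y)_+$,
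$$
\mu v_k=\E[Y\II(Y\le k)]-\mu\pr(Y\le k-1)=k(S_{k+1}-S_k)-\mu(S_k-S_{k-1})-S_k\,.
$$
The same expression vanishes for $N$, so we may replace $S_k$ by $D(k)$ throughout. The function $D$ is linear between integers, is zero for $t\le0$, and tends to zero as $t\to\infty$. If it is positive anywhere, it attains its maximum at an integer $k\ge1$, and there $-q\mu\le\mu v_k\le-D(k)$. This proves \eqref{eq:sl}.

Since $L>1$ and $e^{-L^2/2}=\eps$, integrating \eqref{eq:chernoff} gives
\begin{align*}
\E(\mu-L\sqrt\mu-N)_+&\le\sqrt\mu\int_L^\infty e^{-x^2/2}\,dx\le\eps\sqrt\mu\,,\\
\E(N-\mu-L\sqrt\mu-L^2)_+&\le\int_L^\infty(\sqrt\mu+2x)e^{-x^2/2}\,dx\le\eps(\sqrt\mu+2)\,.
\end{align*}
By \eqref{eq:sl}, replacing $N$ by $Y$ adds at most $q\mu=\eps\sqrt\mu$ to each bound. Markov's inequality at level $\sqrt\mu$ completes the proof.
\end{proof}

\end{document}
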